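# A CUBE-ROOT LAW AND ARBITRARILY SLOW RESIDUALS FOR THE COMPOSITE IMPLICIT VISCOSITY EXTRAGRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far Ceng's convergence theorems for the composite implicit viscosity extragradient algorithm can be made quantitative. The domain is bounded, the implicit weight is constant, the weight of $T^n$ has bounded variation, and the asymptotic constants satisfy $\theta_n\le\alpha_n$. For every admissible choice of the viscosity weights $\alpha_n$, the step length and the fixed point residual can tend to zero arbitrarily slowly, even for linear data with $T$ nonexpansive and uniformly asymptotically regular. Suppose further that $\alpha_n\asymp n^{-s}$ with $0<s\le1$. For $N^{-s/2}\le\eta\le1$, the worst step length at step $N$, over mappings whose consecutive powers differ by at most $\eta$, has exact order $\eta^{1/3}$. In particular it need not be small at any prescribed step, and the least dimension in which this happens has order $\log\log N$.

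2010 *Mathematics Subject Classification.* 47H09, 47J25, 65K15.

*Key words and phrases.* asymptotically nonexpansive mapping, system of variational inequalities, rate of asymptotic regularity, lower bound.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. Following Goebel and Kirk [4], a mapping $T:C\to C$ is asymptotically nonexpansive if there are numbers $\theta_n\ge0$ tending to zero such that
$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|\quad\forall x,y\in C,\ n\ge1.$$
An operator $A:C\to H$ is $\alpha$-inverse-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.

Two such operators $A_1,A_2$ define the general system of variational inequalities of Ceng, Wang and Yao [3]. Its solutions correspond to the fixed points of
$$G=P_C(I-\mu_1A_1)P_C(I-\mu_2A_2).$$
Nonexpansive mappings $S_0,S_1,\dots$ of $C$ and weights $0<\lambda_k\le\bar\lambda<1$ define the $W$-mappings $W_n=U_{n,0}$, where $U_{n,n+1}=I$ and $U_{n,k}=\lambda_kS_kU_{n,k+1}+(1-\lambda_k)I$. Let $\Omega$ be the set of common fixed points of $G$, $T$ and all $S_k$, and assume $\Omega\ne\emptyset$.

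In 2019, building on the implicit midpoint rules of [14, 15], Ceng [2] proposed the iteration
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^n\big(t_nx_n+(1-t_n)W_nGx_{n+1}\big),\tag{1.1}$$
where $f$ is a contraction. For bounded $C$, put
$$\eta_n(T)=\sup_{x\in C}\|T^{n+1}x-T^nx\|.$$
This sequence is nonincreasing, because $T(C)\subset C$. Under standing conditions that include $\theta_n=o(\alpha_n)$, Ceng proved strong convergence to the point $x^*=P_\Omega f(x^*)$ in each of three cases:

(a) $T^{n+1}x_n-T^nx_n\to0$ and $x_{n+1}-x_n\to0$ [2, Theorem 3.2];

(b) $\sum_n\eta_n(T)<\infty$, and $\alpha_n,\beta_n,t_n$ have bounded variation [2, Theorem 3.3];

(c) $\eta_n(T)\to0$, $\limsup_n\gamma_n<1$, and the increments of $\beta_n,t_n$ tend to zero [2, Theorem 3.4].

Cases (b) and (c) are reduced to (a), so all three depend on the step length $\|x_{n+1}-x_n\|$. No rate for it is given.

For iterations without powers, residual rates are well known. Sabach and Shtern [10] and Lieder [8] obtained dimension-free $O(1/n)$ bounds for viscosity and Halpern iterations. Sulaver [13] recently obtained rates, under error bounds, for an implicit scheme involving $G$ and $W$-mappings.

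For Schu's iteration [11], which does use $T^n$, Kohlenbach and Lambov [6] and Kohlenbach and Leuştean [7] bounded the time needed to find a small residual and gave rates of metastability. These bounds do not control a prescribed iterate. The obstruction to a full rate recorded in [7] concerns the larger class of asymptotically weakly quasi-nonexpansive mappings. We know of no earlier lower bound for the residuals of (1.1).

In this paper we take $C$ bounded, $t_n$ constant, $\gamma_n$ of bounded variation and $\theta_n\le\alpha_n$. We prove the following.

1. No residual rate can be added to (a) or (c), whatever the admissible weights $\alpha_n$, even for linear data with $\theta_n=0$ (Theorem 3.3).
2. If $\alpha_n\asymp n^{-s}$ with $0<s\le1$, the step length at step $N$ is $O((\eta+N^{-s})^{1/3})$ whenever $\eta_{\lfloor N/2\rfloor}(T)\le\eta$. This order is attained for every $\eta\in[N^{-s/2},1]$ (Theorem 3.5). Thus (b) has a polynomial rate, while (c) has none.
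3. For the same $\alpha_n$, a step of constant length can occur at step $N$ in dimension at most $11\log\log N$. Dimension of this order is necessary, even for nonlinear data (Theorems 3.5 and 3.6).

In our basic example, $T$ rotates several planes at widely separated frequencies, and its powers return close to the identity shortly before step $N$. The extragradient operator couples neighbouring planes. As the return time approaches, the direction that the two operators together leave almost at rest moves from the slowest plane to the fastest. The iterates follow it with little loss of norm.

This mechanism is borrowed from physics. The moving direction is the dark state of multilevel adiabatic transfer [12], the correction term is the usual one in the adiabatic theorem [5], and the last stage is the crossing model of Majorana [9] and Zener [16]. All the estimates needed for (1.1) are proved below.

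## 2. Preliminaries

The first three lemmas are standard.

**Lemma 2.1.** *Let $A_1,A_2$ be $\alpha$- and $\beta$-inverse-strongly monotone, with $0<\mu_1<2\alpha$ and $0<\mu_2<2\beta$. Then $G$ and $W_n$ are nonexpansive, and:*

(i) *$\|Vx-p\|^2\le\|x-p\|^2-c\|x-Vx\|^2$ for $V\in\{G,W_n\}$, $x\in C$ and $p\in\Omega$, where $c>0$ depends only on $\mu_1/\alpha$, $\mu_2/\beta$ and $\lambda_0$;*

(ii) *$\|W_{n+1}x-W_nx\|\le\bar\lambda^{n+2}\operatorname{diam}C$.*

*Proof.* Each of $P_C$, $I-\mu_iA_i$ and $W_n$ satisfies
$$\|Vx-Vy\|^2\le\|x-y\|^2-c\|(I-V)x-(I-V)y\|^2$$
with such a constant. This inequality passes to a composition of two mappings with $c$ halved, which gives (i). Unwinding the definition of $W_n$ gives (ii). □

**Lemma 2.2.** *If $Z$ is a skew-symmetric matrix, then $\|(e^Z-I)v\|\le\|Zv\|$ and $\|(e^Z-I-Z)v\|\le\frac12\|Z^2v\|$.*

This follows from Taylor's formula, since $e^{rZ}$ is orthogonal for real $r$.

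**Lemma 2.3** (cf. [1]). *For $v_1,\dots,v_r\in\mathbf R^d$ the following hold:*

(i) *$r^2\min_i\|v_i\|^2\le d\sum_{i,j}|\langle v_i,v_j\rangle|$;*

(ii) *if $r=d+1$, then $\min_i\|v_i\|^2\le d\max_{i\ne j}|\langle v_i,v_j\rangle|$.*

*Proof.* We may assume that no $v_i$ is zero. The Gram matrix $\Gamma$ of the normalized vectors satisfies $r^2=(\operatorname{tr}\Gamma)^2\le d\sum\Gamma_{ij}^2\le d\sum|\Gamma_{ij}|$, which gives (i). In (ii), the Gram matrix of the $v_i$ is singular, so it is not strictly diagonally dominant. □

Given $\{\alpha_n\}\subset(0,1)$ and $\varepsilon>0$, call a pair of integers $1\le M\le N$ an *$\varepsilon$-window* if
$$\sum_{N-M^{0.99}\le n<N}\alpha_n\le\varepsilon,\qquad\text{and either }M=N\text{ or }\sum_{N-M\le n<N}\alpha_n\ge\frac1\varepsilon.\tag{2.1}$$

**Lemma 2.4.** *Let $\varepsilon>0$.*

(i) *If $\alpha_n\to0$, there are $\varepsilon$-windows with $M$ arbitrarily large.*

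(ii) *If $\alpha_n\asymp n^{-s}$ with $0<s\le1$, every large $N$ belongs to an $\varepsilon$-window $(M,N)$ with $M\ge N^s$.*

*Proof.* (i) Given a large integer $k$, let $N\ge k$ be least such that $\sum_{n=N-k}^{N-1}\alpha_n\le\varepsilon$. Put $M=\min\{N,\lfloor k^{1.01}\rfloor\}$, so that $M^{0.99}\le k\le M$. If $M<N$, then $[N-M,N-k)$ contains $\lfloor M/k\rfloor-1$ disjoint blocks of length $k$. By minimality of $N$, the sum over each block exceeds $\varepsilon$. Thus (2.1) holds for large $k$.

(ii) Take $M=\min\{N,\lceil N^{1.005s}\rceil\}$. The first sum in (2.1) is $O(N^{-0.005s})$. If $M<N$, the second is at least a constant times $N^{0.005s}$. □

## 3. Main results

The following *parameters* are fixed throughout: $\alpha,\beta,\mu_1,\mu_2$ as in Lemma 2.1, weights $\{\lambda_k\}\subset(0,\bar\lambda]$, a number $t\in(0,1)$, and sequences $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset(0,1)$ such that

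(i) $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(ii) $\inf_n\gamma_n>0$ and $\sum_n|\gamma_{n+1}-\gamma_n|<\infty$.

The positive constants $c$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on the parameters. We write
$$\bar t=1-t,\qquad \kappa_n=1-\gamma_n\bar t\in[t,1],\qquad h_n=\gamma_n/\kappa_n.$$
Both $h_n$ and $h_n^{-1}$ are bounded and have bounded variation.

A *problem* consists of $H,C,A_1,A_2,\{S_k\},T$ as above, a contraction $f:C\to C$ and a point $x_0\in C$. We require $\operatorname{diam}C\le2$, $\Omega\ne\emptyset$ and $\theta_n\le\alpha_n$. In particular, all powers of $T$ are $2$-Lipschitzian.

**Algorithm 3.1** ([2], with $t_n=t$). Starting from $x_0$, solve successively
$$\begin{cases}y_n=tx_n+\bar t\,W_nGx_{n+1},\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^ny_n.\end{cases}\tag{3.1}$$

Each step has a unique solution, since $\gamma_n(1+\theta_n)\bar t<1$. Put $\Delta_n=\|x_{n+1}-x_n\|$.

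We call a problem *linear* if $C$ is the closed unit ball, $f\equiv x_0$, $S_k=I$, $A_2=0$, $T$ is linear with $\|T\|\le1$, and $A_1=(I-Q)/(2\alpha)$ with $Q$ orthogonal. Such an $A_1$ is $\alpha$-inverse-strongly monotone. In a linear problem we have $0\in\Omega$, $\theta_n=0$, $W_n=I$ and
$$G=(1-a)I+aQ,\qquad a=\mu_1/(2\alpha).$$

All our lower bounds come from the following construction.

**Theorem 3.2.** *There are $\varepsilon,\omega_0\in(0,\frac12]$, depending only on the parameters, with the following property. Let $0<\omega\le\omega_0$, and let $(M,N)$ be an $\varepsilon$-window with $M\ge\omega^{-1.6}$. Then there is a linear problem of dimension at most $11\log\log N$, with $T$ orthogonal, such that*
$$\|T-I\|\le2\omega,\qquad \Delta_N\ge c\,\omega^{1/3},\qquad \|x_N-Tx_N\|\ge c\,\omega.$$

*Proof.* Write
$$\omega=\ell^{-1.99},\qquad \tau_*=\lfloor\varepsilon\omega^{-2/3}\rfloor,\qquad N_*=N-\tau_*.$$
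To an index $n$ we attach the time $\tau=N_*-n$ remaining until $N_*$.

Until $\varepsilon$ is chosen in Step 5, implied constants are independent of it. The symbol $o(1)$ refers to $\ell\to\infty$ with $\varepsilon$ fixed, uniformly in $M$ and $N$. We take $\ell$ large throughout. Note that $\ell/\tau_*=o(1)$ and $\tau_*\le\ell^{1.33}$.

**Step 1.** We construct the problem, leaving one coefficient $g_1$ free.

First we choose time scales. Put $L_*=\min\{M^{5/7},N^{1/2}\}$, so that $L_*\ge M^{1/2}\ge\ell^{1.59}$. Start with
$$L_1=\ell,\qquad L_2=\ell^{1.4},\qquad L_3=\ell^{1.5}.$$
Continue with $L_{j+1}=L_j^q$ until $L_*$ is reached exactly, using the least number of steps for which $q\le1.2$. Then $q\ge1.01$. If $M>N^{0.7}$, so that $L_*=N^{1/2}$, append the two scales $N^{0.68}$ and $N^{0.69}$. Call the last scale $L_m$, and put $L_j=M$ for $j>m$.

The ratios $\log L_{j+1}/\log L_j$ for $j\le m$ are $1.4,\frac{15}{14},q,\dots,q$, followed either by $1.4$ or by $1.36,\frac{69}{68}$ and a number in $(\frac{70}{69},\frac{100}{69}]$. Hence
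$$L_j^{1.01}\le L_{j+1}\ \ (j\le m),\qquad L_{j+1}\le L_j^{1.5}\ \text{ and }\ L_{j+1}L_{j+2}\le L_j^{2.9}\ \ (j\ge1).\tag{3.2}$$
We also have
$$L_m\le M^{0.986},\qquad \sum_{j=1}^{m+1}j^3L_j^{-0.001}\lesssim1.\tag{3.3}$$
Finally, $m\le6+(\log\log N-\log\log\ell)/\log1.2$, so $2m+1\le11\log\log N$.

Next we choose frequencies $\omega_j$ and offsets $\sigma_j$ for $1\le j\le m$.

- If $L_j\le N^{1/2}$, let $\omega_j$ be the least multiple of $2\pi/N_*$ that is at least $L_j^{-1.99}$, and let $\sigma_j=0$.
- Otherwise $L_j\ge N^{0.68}$. Let $\omega_j=L_j^{-1.99}$ and $\sigma_j=N_*\omega_j$.

Put $g_j=\omega_jL_j$ for $j\ge2$, and let $0\le g_1\le\omega_1L_1$. Since $N/2\le N_*\le N$, in both cases
$$L_j^{-1.99}\le\omega_j\le2L_j^{-1.99},\quad \sigma_j\le L_j^{-0.51},\quad g_j\le2L_j^{-0.99}\le2L_{j+1}^{-0.66}.\tag{3.4}$$
Moreover, $N_*\omega_j\equiv\sigma_j\pmod{2\pi}$.

Let $H$ have the orthonormal basis $e_0,\dots,e_m,b_1,\dots,b_m$. Define skew-symmetric matrices by
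$$X_je_{j-1}=b_j,\quad X_jb_j=-e_{j-1},\qquad Y_je_j=b_j,\quad Y_jb_j=-e_j,$$
with all other basis vectors sent to zero. Our linear problem is given by
$$x_0=e_m,\qquad T=\exp\sum_j\omega_jX_j,\qquad Q=\exp\frac{Y}{a\bar t},\qquad Y=\sum_j(g_jY_j-\sigma_jX_j).$$
The $X_j$ act on mutually orthogonal planes. Therefore $\|T-I\|\le2\omega$ and
$$T^n=e^{X(\tau)},\qquad X(\tau)=\sum_j(\sigma_j-\tau\omega_j)X_j.$$
We set
$$K(\tau)=X(\tau)+Y=\sum_j(g_jY_j-\tau\omega_jX_j).$$

**Step 2.** We choose $g_1$ by means of a three-dimensional model of the last $2\tau_*$ steps.

On $E=\operatorname{span}\{e_0,b_1,e_1\}$, put $\hat K(\tau)=g_1Y_1-\tau\omega_1X_1$. Define unit vectors by
$$z_{N-2\tau_*}=e_1,\qquad z_{n+1}=e^{h_n\hat K(\tau)}z_n\quad(N-2\tau_*\le n<N).\tag{3.5}$$
We claim that $\langle z_N,e_1\rangle=0$ for some $g_1\in(0,\omega_1\ell)$.

If $g_1=0$, then $z_N=e_1$. Now let $g_1=\omega_1\ell$, and put
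$$\varphi(\tau)=\frac{\ell e_0+\tau e_1}{(\ell^2+\tau^2)^{1/2}},\qquad \vartheta(\tau)=\frac{\ell\,b_1}{\omega_1(\ell^2+\tau^2)^{3/2}}.$$
Direct calculation gives
$$\hat K\varphi=0,\qquad \hat K\vartheta=-\varphi',\qquad \|\hat K\varphi'\|\le\omega_1,\qquad \|\varphi''\|\lesssim(\ell^2+\tau^2)^{-1}.$$
The supremum norm and the total variation of $\vartheta$ are $O(\omega_1^{-1}\ell^{-2})=O(\ell^{-0.01})$.

Let $w_n=\varphi(\tau)+h_n^{-1}\vartheta(\tau)$. By Lemma 2.2, $e^{h_n\hat K}w_n=w_n-\varphi'(\tau)+O(\omega)$. Consequently
$$\sum_{n=N-2\tau_*}^{N-1}\|w_{n+1}-e^{h_n\hat K(\tau)}w_n\|\lesssim\tau_*\omega+\ell^{-1}+\ell^{-0.01}=o(1).$$
Also $w_{N-2\tau_*}=e_1+o(1)$ and $w_N=-e_1+o(1)$. The matrices in (3.5) are orthogonal, so $z_N=-e_1+o(1)$.

The claim now follows from the intermediate value theorem. Fix such a $g_1$. Then $z_N$ is a unit vector in $\operatorname{span}\{e_0,b_1\}$.

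**Step 3.** We estimate how well a pair of vectors satisfies one step of the algorithm. For arbitrary $z_n,z_{n+1}\in H$, define
$$r_n=z_{n+1}-(1-\gamma_n)z_n-\gamma_nT^n(tz_n+\bar t\,Gz_{n+1}),$$
where $G$ is extended linearly. Let
$$[z]_\tau=\max\{\|Z'Zz\|:Z,Z'\in\{X(\tau),Y\}\}.$$
We claim that
$$\|r_n\|\lesssim\|z_{n+1}-z_n-h_nK(\tau)z_n\|+[z_n]_\tau.\tag{3.6}$$

Write $U=T^n$, $V=tI+\bar tG$ and $v=z_{n+1}-z_n-h_nKz_n$. Since $\kappa_nh_n=\gamma_n$,
$$r_n=(I-\gamma_n\bar t\,UG)v+\gamma_n\bar t\,h_n(I-UG)Kz_n-\gamma_n(UV-I-K)z_n.$$
The first term has norm at most $2\|v\|$. Lemma 2.2 gives $\|(I-UG)w\|\le\|Xw\|+\|Yw\|/\bar t$, which bounds the second. For the third, apply Lemma 2.2 to each term of
$$UV-I-K=(U-I-X)+(U-I)Y+U(V-I-Y),$$
noting that $V-I=a\bar t(Q-I)$. This proves (3.6).

**Step 4.** We construct the direction followed by the earlier iterates.

For real $\tau\in[\tau_*,M]$, let $\psi(\tau)=\sum_{j=0}^m\psi_je_j$ be the unit vector with positive coordinates such that
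$$g_j\psi_j=\tau\omega_j\psi_{j-1}\quad(1\le j\le m).$$
Put $F_j=\sum_{i\ge j}\psi_i\psi_i'=-\sum_{i<j}\psi_i\psi_i'$, and define
$$\chi=\sum_{j=1}^m\chi_jb_j,\qquad \chi_j=\frac{F_j}{\tau\omega_j\psi_{j-1}}.$$
Clearly $K\psi=0$. Since $Kb_j=\tau\omega_je_{j-1}-g_je_j$ and $F_0=F_{m+1}=0$, the coefficient of $e_j$ in $K\chi$ is $(F_{j+1}-F_j)/\psi_j$. Hence $K\chi=-\psi'$. We claim that
$$\|\chi\|\lesssim\tau^{-0.004},\qquad \|\psi''\|+\|\chi'\|+[\psi]_\tau+[\chi]_\tau\lesssim\tau^{-1.004}.\tag{3.7}$$

*Estimate of $\psi''$.* By definition,
$$\psi_{j-1}\le(L_j/\tau)\psi_j,\quad\text{with equality for }j\ge2.\tag{3.8}$$
Thus $\psi_j\le\min\{1,\tau/L_j\}\le(\tau/L_j)^{0.001}$ for $j\ge2$, and (3.3) gives $\sum_j(1+j)^2\psi_j\lesssim\tau^{0.001}$.

Let $\nu=\sum_jj\psi_j^2$. Before normalization, $\psi_j$ is a constant times $\tau^j$. Therefore
$$\tau\psi_j'=(j-\nu)\psi_j,\qquad \tau\nu'=2\sum_jj^2\psi_j^2-2\nu^2,\qquad \nu^2+|\tau\nu'|\lesssim\tau^{0.001}.$$
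It follows that $\tau^2\psi_j''=((j-\nu)^2-(j-\nu)-\tau\nu')\psi_j$, and so $\|\psi''\|\lesssim\tau^{-1.998}$.

*Estimates of $\chi$ and $\chi'$.* The two formulas for $F_j$ express $\chi_j$ as a sum of the terms
$$\pm(i-\nu)B_{ij},\qquad B_{ij}=\frac{\psi_i^2}{\tau^2\omega_j\psi_{j-1}},$$
taken either over $i<j$ or over $i\ge j$.

If $\tau\ge L_j$, use $i<j$, for which (3.8) gives $\psi_i\le\psi_{j-1}$. If $\tau<L_j$, then $j\ge2$. In that case use $i\ge j$, for which (3.8) gives $\psi_i\le\psi_{j-1}\tau/L_i$. With $p=\max\{i,j\}$, both cases yield
$$B_{ij}\le\psi_{j-1}\max\{\tau,L_p\}^{-0.01}\le\psi_{j-1}\tau^{-0.005}L_p^{-0.005}.$$
Applying $\tau\,d/d\tau$ to a term replaces the factor $i-\nu$ by $(i-\nu)(2i-j-1-\nu)-\tau\nu'$. Both factors are $O(p^2\tau^{0.001})$. Summing over $i,j$ and using (3.3), we obtain
$$\sum_{j=1}^m\frac{|\chi_j|+\tau|\chi_j'|}{\psi_{j-1}}\lesssim\tau^{-0.004}.\tag{3.9}$$
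This gives the bounds on $\chi$ and $\chi'$, and also $|\chi_j|\lesssim\psi_{j-1}$.

*Estimates of $[\psi]_\tau$ and $[\chi]_\tau$.* Put $\varrho_j=L_j^{-0.51}+\tau L_j^{-1.99}$, which is nonincreasing in $j$. Let $Z\in\{X,Y\}$. By (3.4), $\|Ze_{j-1}\|\lesssim\varrho_j$ for $1\le j\le m+1$. Also $Zb_j$ is a combination of $e_{j-1}$ and $e_j$ with coefficients $O(\varrho_j)$. Hence $[b_j]_\tau\lesssim\varrho_j^2$. Since
$$X\psi=-Y\psi=\sum_j(\sigma_j-\tau\omega_j)\psi_{j-1}b_j,$$
we conclude that
$$[\psi]_\tau+[\chi]_\tau\lesssim\sum_{j=1}^m\varrho_j^2\psi_{j-1}.$$

By (3.8), $\psi_{j-1}\le\prod_{i=j}^k(L_i/\tau)$ for every $k\ge j$. This includes $k>m$, because $\tau\le M$. Take the geometric mean, with weights $0.99$ and $0.01$, of the bounds for $k=j$ and $k=j+1$. Do the same for $k=j+2$ and $k=j+3$. By (3.2), this gives
$$\psi_{j-1}\le L_j^{1.015}\tau^{-1.01},\qquad \psi_{j-1}\le L_j^{3.94}\tau^{-3.01}.$$
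Since $\varrho_j^2\le2L_j^{-1.02}+2\tau^2L_j^{-3.98}$, we get $\varrho_j^2\psi_{j-1}\le4L_j^{-0.005}\tau^{-1.01}$. Summing over $j$ completes the proof of (3.7).

**Step 5.** We claim that $\|x_N-z_N\|\le\frac12$ for suitable $\varepsilon$ and $\omega_0$.

Extend (3.5) backwards by
$$z_n=\psi(\tau)+h_n^{-1}\chi(\tau)\qquad(N-M\le n<N-2\tau_*).$$
For these indices, $h_nKz_n=-\psi'(\tau)$. By (3.6), (3.7) and Taylor's formula,
$$\|r_n\|\lesssim\tau^{-1.004}+\tau^{-0.004}|h_{n+1}^{-1}-h_n^{-1}|,$$
apart from one additional error at $n=N-2\tau_*-1$, where the two definitions meet. That error is $o(1)$. Indeed, at $\tau=\tau_*$ we have $\psi_0\le\ell/\tau_*$ and $\psi_j\le(\tau_*/L_2)^{j-1}$ for $j\ge2$, so $\psi(\tau_*)=e_1+o(1)$. The sum of $\|r_n\|$ over these indices is therefore $o(1)$.

For $N-2\tau_*\le n<N$, we have $z_n\in E$ and $|\tau|\le\tau_*$. Recall that $\sigma_1=\sigma_2=0$. Both $X$ and $Y$ map $E$ into $E+\mathbf Rb_2$, and they have norm $O(\omega\tau_*)$ on the latter space. Moreover, $\|\hat K\|\lesssim\omega\tau_*$ and $\|(K-\hat K)z_n\|\le\omega_2\tau_*$. So (3.6) and Lemma 2.2 give $\|r_n\|\lesssim(\omega\tau_*)^2+\omega_2\tau_*$. Altogether,
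$$\sum_{n=N-M}^{N-1}\|r_n\|\lesssim\omega^2\tau_*^3+\omega_2\tau_*^2+o(1)\le\varepsilon^3+o(1),\tag{3.10}$$
because $\omega_2\tau_*^2\le2\ell^{-2.786+2.66}$.

Subtracting the definition of $r_n$ from (3.1) gives
$$\|x_{n+1}-z_{n+1}\|\le(1-a_n)\|x_n-z_n\|+a_n\|e_m-z_n\|+t^{-1}\|r_n\|,\tag{3.11}$$
where $a_n=\alpha_n/\kappa_n<1$ and $\alpha_n\le a_n\le\alpha_n/t$.

For $n<N-M^{0.99}$ we have $\tau\ge M^{0.99}/2$. Hence $L_m/\tau=o(1)$ by (3.3), and $z_n=e_m+o(1)$ by (3.7) and (3.8). For the remaining $n$, we use $\|e_m-z_n\|\le3$. The initial error $\|x_{N-M}-z_{N-M}\|$ is at most $2+o(1)$, and it is $o(1)$ if $M=N$. Iterating (3.11) and using (2.1) and (3.10), we find
$$\|x_N-z_N\|\le2e^{-1/\varepsilon}+3\varepsilon/t+O(\varepsilon^3)+o(1).$$
The claim follows by choosing first $\varepsilon$ and then $\omega_0$ small enough.

**Step 6.** We derive the two lower bounds. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{e_0,b_1\}$. Steps 2 and 5 give $\|\Pi x_N\|\ge\frac12$. On this plane $T$ rotates by $\omega_1$, so
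$$\|x_N-Tx_N\|\ge\sin(\omega_1/2)\ge c\,\omega.$$

On the same plane, $T^N$ rotates by $\tau_*\omega_1\asymp\omega^{1/3}$. The unit vector $v=X_1x_N/\|X_1x_N\|$ lies in the plane and is orthogonal to both $x_N$ and $e_m$. By (3.1),
$$\langle x_{N+1}-x_N,v\rangle=\gamma_N\langle T^Ny_N,v\rangle.$$
Lemma 2.2, applied to the adjoint, gives $\bar t\|\Pi(G-I)\|\le\|Y\Pi\|=g_1$. Thus $\|\Pi(y_N-x_N)\|\le\Delta_N+g_1$, and
$$\Delta_N\ge\gamma_N\big(\tfrac12\sin(\tau_*\omega_1)-\Delta_N-g_1\big).$$
Since $g_1\le2\ell^{-0.99}=o(\omega^{1/3})$, we obtain $\Delta_N\ge c\,\omega^{1/3}$ after decreasing $\omega_0$ if necessary. □

A direct sum turns these examples into a single problem.

**Theorem 3.3.** *Let $\{\xi_n\}$ be any positive sequence tending to zero. There is a linear problem in a separable Hilbert space with $\eta_n(T)\to0$, $\Omega=\{0\}$ and $x_n\to0$, for which*
$$\limsup_{n\to\infty}\frac{\min\{\|x_{n+1}-x_n\|,\ \|x_n-Tx_n\|,\ \|T^{n+1}x_n-T^nx_n\|\}}{\xi_n}=\infty.$$
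*If $\limsup_n\gamma_n<1$, this problem satisfies every hypothesis of* [2, Theorem 3.4].

*Proof.* For $k\ge1$, apply Theorem 3.2 with $\omega=\omega_0/k$. By Lemma 2.4(i), we can choose the windows so that their right endpoints $N_k$ increase and $\xi_{N_k}\le2^{-k}k^{-2}$. Denote the resulting data by $H_k,T_k,Q_k,x_0^{(k)}$.

Since $T_k$ is orthogonal, all three quantities in the numerator are at least $c/k$ at step $N_k$. They depend continuously on $T_k$. They therefore remain at least $c/(2k)$ when $T_k$ is replaced by $\rho_kT_k$, for a suitable $\rho_k\in(1-1/k,1)$.

On the unit ball of $\bigoplus_kH_k$, take
$$T=\bigoplus_k\rho_kT_k,\qquad Q=\bigoplus_kQ_k,\qquad x_0=(2^{-k}x_0^{(k)})_k.$$
The iteration acts separately on each summand. At step $N_k$ the numerator is thus at least $c\,2^{-k}/(2k)\ge ck\xi_{N_k}/2$.

The only fixed point of $T$ is $0$, and
$$\eta_n(T)\le\sup_k\rho_k^n\,\frac{1+2\omega_0}{k}\to0.$$
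The $k$th component of $x_n$ has norm at most $2^{-k}$. It tends to zero, because $\alpha_n\to0$, $\rho_k^n\to0$ and $\sup_n\beta_n<1$. Hence $x_n\to0$. Finally, the standing assumptions give $\beta_{n+1}-\beta_n\to0$, which yields the last assertion. □

For the upper bounds we return to arbitrary problems and use the full residual
$$R_n=\Delta_n+\|x_n-Gx_n\|+\|x_n-W_nx_n\|+\|x_n-T^nx_n\|+\|x_n-Tx_n\|.$$

**Lemma 3.4.** *For every problem and all $i\le j$,*
$$\sum_{n=i}^jR_n^2\lesssim\|x_i-x_{j+2}\|+\sum_{n=i}^{j+1}\alpha_n.$$

*Proof.* Let $p\in\Omega$ and $u_n=Gx_{n+1}$, and put
$$\delta_n=\|x_n-W_nu_n\|+\|W_nu_n-u_n\|+\|u_n-x_{n+1}\|.$$
By convexity and $\theta_n\le\alpha_n$,
$$\|x_{n+1}-p\|^2\le(1-\gamma_n)\|x_n-p\|^2+\gamma_n\|y_n-p\|^2+16\alpha_n.$$
Also
$$\|y_n-p\|^2=t\|x_n-p\|^2+\bar t\|W_nu_n-p\|^2-t\bar t\|x_n-W_nu_n\|^2.$$
Apply Lemma 2.1(i) twice and divide by $\kappa_n$ to get
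$$c\,\delta_n^2\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+16\alpha_n/t.\tag{3.12}$$

The first three terms of $R_n$, as well as $\|y_n-x_n\|$, are $O(\delta_n)$. By (3.1),
$$\gamma_n\|T^ny_n-x_n\|\le\Delta_n+2\alpha_n,\tag{3.13}$$
so the fourth term is $O(\delta_n+\alpha_n)$. For the fifth,
$$\|x_n-Tx_n\|\le3\Delta_n+\|x_{n+1}-T^{n+1}x_{n+1}\|+2\|x_n-T^nx_n\|.$$
Summing (3.12) from $i$ to $j+1$ proves the lemma. □

**Theorem 3.5.** *Assume $\alpha_n\asymp n^{-s}$ with $0<s\le1$. The following hold for all $N$ beyond a threshold depending only on the parameters.*

(i) *Every problem satisfies $\Delta_N\lesssim\big(\eta_{\lfloor N/2\rfloor}(T)+N^{-s}\big)^{1/3}$.*

(ii) *For each $\eta\in[N^{-s/2},1]$, there is a linear problem of dimension at most $11\log\log N$ with $\eta_n(T)\le\eta$ for all $n$, such that $\Delta_N\ge c\,\eta^{1/3}$ and $\|x_N-Tx_N\|\ge c\,\eta$.*

*Proof.* Part (ii) follows from Lemma 2.4(ii) and Theorem 3.2 with $\omega=\omega_0\eta$, since $\omega^{-1.6}\lesssim N^{0.8s}$.

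For (i), put $\eta=\eta_{\lfloor N/2\rfloor}(T)+N^{-s}$ and $\ell=\lceil\eta^{-2/3}\rceil$, so that $\ell\le N^s/2$. By Lemma 3.4, some $n\in[N-\ell,N]$ has $\Delta_n\lesssim\ell^{-1/2}$.

As in the proof of [2, Theorem 3.3], subtract two consecutive instances of (3.1). For $n\le k<N$, Lemma 2.1(ii) gives
$$\Delta_{k+1}\le(1-\gamma_{k+1})\Delta_k+\gamma_{k+1}(t\Delta_k+\bar t\Delta_{k+1})+|\gamma_{k+1}-\gamma_k|\,\|T^ky_k-x_k\|+O(\eta).$$
By (3.13), this implies
$$\Delta_{k+1}\le\big(1+O(|\gamma_{k+1}-\gamma_k|)\big)\Delta_k+O(\eta).$$
Since $\gamma_k$ has bounded variation, $\Delta_N\lesssim\ell^{-1/2}+\ell\eta\lesssim\eta^{1/3}$. □

Taking $\eta=1$ gives a step of constant length at any prescribed large index. The next theorem shows that the dimension used for this has the right order.

**Theorem 3.6.** *Assume $\alpha_n\asymp n^{-s}$ with $0<s\le1$. Every problem of finite dimension $d\ge1$ satisfies*
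$$R_N\lesssim(\log N)^{-c/d}\qquad(N\ge3).$$
*Consequently, for each sufficiently small $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $N$, the least dimension of a problem with $\Delta_N\ge\varepsilon$ lies between $c_\varepsilon\log\log N$ and $11\log\log N$.*

*Proof.* We may assume that $N$ is large and $d\le\log\log N$, since otherwise the estimate is trivial. By Lemma 3.4 with $i=j=N$, it suffices to prove the estimate for $\Delta_N$.

In Steps 1 and 2, let $\ell$ be an integer with $e^{\sqrt{\log N}}\le\ell\le N^s/2$. Then $(d+1)!=\ell^{o(1)}$ as $N\to\infty$. Put $\zeta=\ell^{-0.45}$ and $\xi=\ell^{-0.14}$. Call $n\in[N-\ell,N]$ *good* if $R_n\le\zeta$. By Lemma 3.4, only $O(\ell^{0.9})$ indices in this interval are not good.

**Step 1.** Suppose that $n_j=n-jh$ is good for $0\le j\le d$, where $h\ge1$ and $d!\,h\le\ell$. Put $S=T^{d!h}$. We claim that $\|Sx_{n_j}-x_{n_j}\|\le\xi$ for some $j$.

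Let $O_j$ be the forward $T$-orbit of $x_{n_j}$. Each $w\in O_j$ satisfies $\|T^{n_j}w-w\|\le2\zeta$. Hence, for $i<j$, $w\in O_i$ and $w'\in O_j$,
$$\|T^{n_i-n_j}w'-w\|\le\|T^{n_i}w'-T^{n_i}w\|+4\zeta\le\|w'-w\|+6\zeta,$$
where we used $\theta_{n_i}\le\zeta$. Since $n_i-n_j$ divides $d!\,h$, iteration gives
$$\|Sw'-w\|\le\|w'-w\|+6\,d!\,\zeta.$$

Let $J=\lceil\ell^{0.3}\rceil$. For such a point $w$, the sequence $\|S^kx_{n_j}-w\|$, $0\le k\le J$, has total variation at most $2+12J\,d!\,\zeta\le3$. We can therefore choose successively $w_j=S^{k_j}x_{n_j}$, with $0\le k_j<J$, so that
$$\big|\,\|Sw_j-w\|-\|w_j-w\|\,\big|\le6d/J\quad\text{for all }w\in\{w_i,Sw_i:i<j\}.$$

Put $v_j=Sw_j-w_j$. Comparing squared distances to $w_i$ and to $Sw_i$ gives $|\langle v_i,v_j\rangle|\le24d/J$ for $i\ne j$. By Lemma 2.3(ii), some $j$ has $\|v_j\|^2\le24d^2/J$.

The point $T^{Jn_j}x_{n_j}$ lies in the forward orbit of $w_j$, because $d!\,h\le\ell\le n_j$. It is also within $2J\zeta$ of $x_{n_j}$. Hence
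$$\|Sx_{n_j}-x_{n_j}\|\le2\|v_j\|+6J\zeta\le\xi.$$

**Step 2.** We claim that some $n\in[N-\ell,N-\ell/2]$ satisfies
$$\|x_{k+1}-x_n\|\le\|x_k-x_n\|+\ell^{-1/8}\qquad(n\le k\le N).\tag{3.14}$$

Put $h_*=\lfloor\ell/(4\,d!)\rfloor$, and consider the pairs $(n,h)$ with $N-3\ell/4\le n\le N-\ell/2$ and $1\le h\le h_*$. Step 1 applies to all but $O((d+1)h_*\ell^{0.9})$ of them, hence to at least $\ell h_*/5$. Each resulting pair $(n_j,h)$ arises at most $d+1$ times.

So there is a good $n\in[N-\ell,N-\ell/2]$ for which, writing $q=x_n$ and $\phi(k)=\|T^kq-q\|$, the set
$$B=\{1\le k\le\ell:\phi(k)\le\xi\}$$
has at least $h_*/(5(d+1))\ge\ell^{0.99}$ elements.

We have $1\in B$, and $|\phi(k+b)-\phi(k)|\le2\xi$ for $b\in B$. Suppose that $\phi$ reaches $7r\xi$ on $[0,\ell]$, where $r$ is a positive integer. For $1\le i\le r$, let $k_i$ be the first index with $\phi(k_i)\ge7i\xi$. On $k_i+B$, the values of $\phi$ lie in $[(7i-2)\xi,(7i+4)\xi]$. These $r$ translates are therefore disjoint subsets of $[1,2\ell]$, and $r\le2\ell^{0.01}$.

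It follows that $\phi\lesssim\ell^{-0.13}$ on $[0,\ell]$. For $n\le k\le N$, we now have
$$\|T^kq-q\|\le2\zeta+\phi(k-n),\qquad \|Gq-q\|\le\zeta,\qquad \|W_kq-q\|\le\zeta+O(\bar\lambda^{N/2}).$$
Substitution in (3.1) gives $\kappa_k\|x_{k+1}-q\|\le\kappa_k\|x_k-q\|+O(\ell^{-0.13})$, which proves (3.14).

**Step 3.** We apply (3.14) at many scales. Put
$$p=\lfloor\tfrac1{10}\log\log N\rfloor,\qquad \ell_p=\lceil e^{\sqrt{\log N}}\rceil,\qquad \ell_i=\ell_{i+1}^{16}\quad(0\le i<p).$$
Then $\log\ell_0=O((\log N)^{0.78})$, so Step 2 applies to every $\ell_i$. It gives indices $n_0<\dots<n_p$. Write
$$q_i=x_{n_i},\qquad v_i=q_{i+1}-q_i,\qquad D_i=\operatorname{diam}\{x_n:n_i\le n\le N+1\}.$$
By (3.14), the total increase of $\|x_n-q_i\|$ over $n_{i+1}\le n\le N+1$ is at most $\delta:=2/\ell_p$. In particular,
$$D_{i+1}\le2\|v_i\|+2\delta.\tag{3.15}$$

Let $r=80d$, and consider indices $i,j$ in a block $[k,k+r)$ with $k+r\le p$. For $i<j$, put
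$$E_{ij}=\|q_{j+1}-q_i\|^2-\|q_j-q_i\|^2.$$
The bound on the total increase gives $\sum_{j>i}|E_{ij}|\le D_k^2+8\delta$. For $j\ge i+2$, we have $2\langle v_i,v_j\rangle=E_{ij}-E_{i+1,j}$. For $|i-j|\le1$, we have $|\langle v_i,v_j\rangle|\le D_k^2$. Thus
$$\sum_{i,j}|\langle v_i,v_j\rangle|\le5r(D_k^2+8\delta).$$
By Lemma 2.3(i), some $i$ in the block has $\|v_i\|^2\le(D_k^2+8\delta)/16$. Since $D_i$ is nonincreasing, (3.15) yields $D_{k+r}\le D_k/2+4\sqrt\delta$. Therefore
$$\Delta_N\le D_p\le2\cdot2^{-\lfloor p/(80d)\rfloor}+8\sqrt\delta\lesssim(\log N)^{-c/d}.$$
This proves the estimate and the lower bound on the dimension. The upper bound on the dimension is Theorem 3.5(ii) with $\eta=1$. □

**Remark 3.7.** Let $\alpha_n\asymp n^{-s}$ with $0<s\le1$.

(i) If $\sum_n\eta_n(T)<\infty$, monotonicity gives $\eta_n(T)=o(1/n)$. Theorem 3.5(i) and Lemma 3.4 then give $\Delta_N=O(N^{-s/3})$ and $R_N=O(N^{-s/6})$ as $N\to\infty$. By Theorem 3.3, no rate survives when summability is weakened to $\eta_n(T)\to0$.

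(ii) The lower bounds concern a prescribed iterate. By Lemma 3.4, the best iterate always satisfies $\min_{N/2\le n\le N}R_n\lesssim N^{-s/2}$.

(iii) The powers are responsible for the lower bounds. If $T$ is nonexpansive and $T^n$ is replaced by $T$ in (3.1), the proof of Theorem 3.5(i) gives $\Delta_N\lesssim N^{-s/3}$ in every dimension.

(iv) The example in Theorem 3.5(ii) depends on $N$ and $\eta$. We do not claim that the exponents in (i), or the decay in a fixed dimension given by Theorem 3.6, are optimal. Variable weights $t_n$ are not treated.
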